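\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ub}{\bar u}
\newcommand{\eb}{\bar\eta}
\DeclareMathOperator{\Var}{Var}
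\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\allowdisplaybreaks

\title{First-Order Convergence of Stochastic Gradient Langevin Dynamics\\ with Rejection at the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zou, Xu and Gu analyze stochastic gradient Langevin dynamics (SGLD) through an auxiliary chain that discards every step leaving a ball, and they take the ball so large that this almost never happens. We ask how accurate the same rule is when the boundary is an active constraint. We prove that on every convex body its total variation bias is $O(d\eta)$, where $d$ is the dimension and $\eta$ is the step size. The potential may be nonconvex, only Lipschitz gradients are needed, and the mini-batch size may be one. For small $\eta$, the shape of the body enters the bias only through the Poincar\'e constant of the target. From a warm start, $\tilde O(\epsilon^{-1})$ stochastic gradients and membership tests give sampling error $\epsilon$, with polynomial dependence on all parameters. Projection, in contrast, has bias $\Omega(\sqrt\eta)$ already on an interval. On nonconvex domains we show that the bias is still $O(\eta)$ if the Hessian is Lipschitz, and that its worst case is $\Theta(\sqrt\eta)$ otherwise. The proof combines a duality argument with a discrete Bochner inequality that holds uniformly over convex bodies.
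\end{abstract}

\section{Introduction}
We consider sampling from a Gibbs distribution restricted to a compact set $\Omega\subset\RR^d$ of positive volume,
\[
\pi(x)\propto e^{-f(x)}\ind(x\in\Omega),\qquad f=\frac1n\sum_{i=1}^nf_i ,
\]
where $f$ need not be convex and $n$ is too large for full gradients to be affordable. Without the constraint, the usual method is SGLD \citep{welling}. It discretizes the diffusion $\mathrm dX_t=-\nabla f(X_t)\dd t+\sqrt2\dd B_t$ with a step size $\eta$ and replaces $\nabla f$ by a mini-batch estimate.\footnote{An inverse temperature $\beta$ is covered by substituting $(\beta f,\eta/\beta)$ for $(f,\eta)$.}

With the constraint, one has to decide what to do with a step that leaves $\Omega$. Most analyses project it back \citep{bubeck,lamperski,ni}. This requires a projection oracle, and it deposits mass of order $\sqrt\eta$ on the boundary. Reflecting the step is more accurate, but the first-order guarantees of \citet{bossy} and \citet{leimkuhler} concern smooth domains and smooth test functions.

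A simpler rule appears in the analyses of \citet{zhang} and \citet{zou}: discard the step and stay put. \citet{zou} call the resulting chain Projected SGLD, although it performs no projection. They compare it with its Metropolized version and show that, on a ball, it comes within $O(\sqrt\eta)$ of the truncated target. A Lipschitz Hessian improves their bound only when the mini-batch size grows. For them the ball is a proof device, chosen so that the chain is unlikely ever to reach its boundary. This leaves a natural question:
\begin{center}
\emph{How much bias does rejection cause when the boundary is actually hit?}
\end{center}
One might expect order $\sqrt\eta$, since a fraction of order $\sqrt\eta$ of the steps is discarded and nothing corrects for this. We show that a convex boundary causes no loss of order, however many corners it has. Our contributions are the following.
\begin{itemize}
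\item On every convex body, SGLD with rejection has total variation bias $O(dM^{3/2}\alpha^{-1/2}\eta)$, for every mini-batch size. Here $M$ bounds the smoothness and the squared gradients, and $\alpha$ is the Poincar\'e constant of $\pi$ (Theorem~\ref{thm:main}). The order in $\eta$ is optimal. A weighted $\chi^2$ version needs no roundness condition and allows bodies thinner than one step (Theorem~\ref{thm:chi}).
\item The last iterate has error $\epsilon$ after $\tilde O(\epsilon^{-1})$ steps from a warm start, with polynomial dependence on all parameters (Corollary~\ref{cor:warm}). We need no lower bound on the acceptance probability, which is about $2^{-d}$ at a corner of a cube.
\item On nonconvex domains the bias remains of first order if $f$ has a Lipschitz Hessian (Theorem~\ref{thm:general}). If both convexity and this condition are dropped, the worst-case order is exactly $\sqrt\eta$, even with exact gradients (Theorem~\ref{thm:comb}).
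\end{itemize}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\cB(x,r)$ for the closed ball, and $\varphi_t$ for the density of $N(0,tI)$. A convex body is a compact convex set with nonempty interior. Distributions are identified with their densities, and $\mu(F)=\int F\dd\mu$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\la\cdot,\cdot\ra_\mu$, while $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines, and $c$ is sufficiently small when it appears in a hypothesis. The notation $\tilde O$ hides logarithms.

\section{Related Work}
For Langevin algorithms with projection, \citet{bubeck} and \citet{lehec} treat log-concave targets. \citet{lamperski} allows nonconvex potentials and stochastic gradients, and needs $\tilde O(\epsilon^{-4})$ steps in $W_1$. \citet{zheng} reduce this to $\tilde O(\epsilon^{-2})$ on polyhedra. \citet{ni} obtain $\tilde O(\epsilon^{-4})$ in $W_2$ on nonconvex domains when the boundary and the potential are $C^5$. The total variation bounds for the penalty methods of \citet{brosse} and \citet{gurbuz} are $\tilde O(\epsilon^{-6})$ and $\tilde O(\epsilon^{-10})$ in the overdamped case. The stochastic mirror Langevin analysis of \citet{tong} has an $O(\sqrt\eta)$ error floor.

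Much less is known about rejection. \citet{zhang} bound hitting times, and \citet[Section~6]{zou} prove the $O(\sqrt\eta)$ estimate above. Both use an acceptance probability bounded below by a constant. \citet{fishman} show that the Gaussian walk with rejection converges weakly to reflected Brownian motion on smooth domains, without a rate. We know of no earlier first-order bound for SGLD with this rule.

On $\RR^d$, \citet{das} improve the bounds of \citet{zou}, and \citet{liwang} prove first-order accuracy of SGLD under Lipschitz Hessians and a log-Sobolev inequality. For strongly convex potentials with only Lipschitz gradients, \citet{pedrotti} and \citet{paulin} obtain first-order $W_2$ bias with exact and with stochastic gradients, respectively. None of these results involves a boundary.

Algorithms that add a randomized correction to each step can be exact or can have polylogarithmic dependence on $\epsilon^{-1}$ \citep{tuna,chen}. We make no claim to improve on them. Our subject is the uncorrected chain, which uses one mini-batch and one membership test per step.

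\section{Review of SGLD with Rejection}
For a uniformly random $\cI\subset\{1,\dots,n\}$ of size $B$, let $g(x,\cI)=B^{-1}\sum_{i\in\cI}\nabla f_i(x)$. Algorithm~\ref{alg} is the chain of \citet{zou} with a general set in place of the ball. We omit their additional rejection of unusually long steps, which our analysis does not need. A rejected proposal counts as an iteration.

\begin{algorithm}[h]
\caption{SGLD with rejection}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} step size $\eta$; mini-batch size $B$; membership oracle for $\Omega$; $x_0\sim\mu_0$
\FOR{$k=0,\dots,K-1$}
\STATE Draw a fresh mini-batch $\cI$ and $\epsilon_k\sim N(0,I)$, and set $y=x_k-\eta g(x_k,\cI)+\sqrt{2\eta}\,\epsilon_k$
\STATE Set $x_{k+1}=y$ if $y\in\Omega$, and $x_{k+1}=x_k$ otherwise
\ENDFOR
\STATE \textbf{output:} $x_K$
\end{algorithmic}
\end{algorithm}

The proposal density is $p(x,y)=\EE_\cI\,\varphi_{2\eta}(y-x+\eta g(x,\cI))$. We denote the transition kernel by $P$, the law of $x_K$ by $\mu_K$, and the stationary distribution by $\pi_\eta$. The latter exists and is unique by Lemma~\ref{lem:identity}.

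\section{Main Results}
We need two standard definitions and one assumption.

\begin{definition}[Warm start]
The distribution $\mu_0$ is $\lambda$-warm if $\mu_0\le\lambda\pi$.
\end{definition}

\begin{definition}[Poincar\'e constant]
The distribution $\pi$ has Poincar\'e constant $\alpha>0$ if $\alpha\Var_\pi(F)\le\pi(|\nabla F|^2)$ for all smooth $F$.
\end{definition}
By Cheeger's inequality one may take $\alpha=\rho^2/4$, where $\rho$ is the Cheeger constant used by \citet{zou}.

\begin{assumption}[Smoothness]\label{ass:smooth}
On the convex hull of $\Omega$, each $\nabla f_i$ is $L$-Lipschitz and has norm at most $G$. We set $M=L+G^2$.
\end{assumption}

This assumption is in force throughout, and $B\in\{1,\dots,n\}$ is arbitrary. Our basic condition on the step size is
\begin{equation}\label{eq:step}
\alpha\le M,\qquad \eta\le\frac{c\,\alpha}{d^2M^2}.
\end{equation}
The first inequality can always be arranged by decreasing $\alpha$ or increasing $L$.

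\begin{theorem}\label{thm:main}
Let $\Omega$ be a convex body with $\cB(0,r)\subset\Omega\subset\cB(0,R)$, and let $\pi$ have Poincar\'e constant $\alpha$. Suppose that \eqref{eq:step} holds and that
\begin{equation}\label{eq:step2}
\eta\le\frac{c\,r^2}{d\,(d^2+MR^2)}.
\end{equation}
Then
\begin{equation}\label{eq:bias}
\|\pi_\eta-\pi\|_{TV}\le C\,\frac{dM^{3/2}}{\sqrt\alpha}\,\eta .
\end{equation}
Moreover, for every $\lambda$-warm start and every $K\ge0$,
\begin{equation}\label{eq:finite}
\|\mu_K-\pi\|_{TV}\le C\lambda\bigg(e^{-c\alpha\eta K}+\frac{dM^{3/2}}{\sqrt\alpha}\,\eta+\frac{\alpha dR^2}{r^2}\,\eta\bigg).
\end{equation}
\end{theorem}

The first term in \eqref{eq:finite} describes mixing and the second is the stationary bias. The third accounts for corners where the chain may be held for longer than the diffusive time $1/(\alpha\eta)$. The radii restrict the step size, but they do not appear in \eqref{eq:bias}.

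\begin{corollary}\label{cor:warm}
In the setting of Theorem~\ref{thm:main}, for every $\epsilon\in(0,1)$ there is a step size for which $\|\mu_K-\pi\|_{TV}\le\epsilon$ with
\[
K=\tilde O\bigg(\frac{\lambda d}{\epsilon}\Big(\frac{M^{3/2}}{\alpha^{3/2}}+\frac{R^2}{r^2}\Big)+\frac{d^2M^2}{\alpha^2}+\frac{d(d^2+MR^2)}{\alpha r^2}\bigg).
\]
For $B=1$, this is also the number of stochastic gradient evaluations.
\end{corollary}

The dependence on $\lambda$ is linear. Annealing removes the need for a warm start when the truncations of $\pi$ are also well connected.

\begin{corollary}\label{cor:cold}
Suppose in addition that $r\le1/G$ and that the restriction of $\pi$ to $\cB(0,t)$ has Poincar\'e constant $\alpha$ for every $t\ge r$. Let $J=1+\lceil2(d+GR)\log(R/r)\rceil$. Starting from the uniform law on $\cB(0,r)$, one reaches error $\epsilon$ with $J$ runs of Algorithm~\ref{alg}. Each run has the length given by Corollary~\ref{cor:warm} for $\lambda=e^2$ and accuracy $\epsilon/J$.
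\end{corollary}
The condition $r\le1/G$ can be arranged by decreasing $r$. For convex $f$ the Poincar\'e hypothesis holds with $\alpha=\min\{M,c/R^2\}$, because every log-concave measure on $\cB(0,R)$ has Poincar\'e constant $c/R^2$ \citep{bobkov}.

Theorem~\ref{thm:main} rests on a statement with no roundness condition. It involves the following reversible chain, which is used only in the analysis.

\begin{definition}[Reference walk]\label{def:ref}
For $x,y\in\Omega$, let
\[
\ell(x)=\int_\Omega\varphi_{2\eta}(y-x)e^{(f(x)-f(y))/2}\dd y,\qquad
Q(x,y)=\frac{\varphi_{2\eta}(y-x)e^{(f(x)-f(y))/2}}{\ell(x)} .
\]
The kernel $Q$ is reversible with respect to $m=\ell\pi/\pi(\ell)$. Its Dirichlet form is $\cE(F,F')=\la F,(I-Q)F'\ra_m$. We write $\cE(F)=\cE(F,F)$ and $\gap(Q)=\inf_F\cE(F)/\Var_m(F)$.
\end{definition}
For constant $f$, the function $\ell$ is the acceptance probability, and $Q$ is the Gaussian version of the speedy walk of \citet{kls}. In general, $Q$ is the square-root locally balanced proposal of \citet{zanella}.

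\begin{theorem}\label{thm:chi}
Let $\Omega$ be any convex body, and suppose that $\alpha$ satisfies \eqref{eq:step} and $\gap(Q)\ge\alpha\eta$. Then $m_\eta=\ell\pi_\eta/\pi_\eta(\ell)$ satisfies
\[
\chi^2(m_\eta\,\|\,m)^{1/2}\le C\,dM^{3/2}\alpha^{-1/2}\,\eta .
\]
\end{theorem}

\begin{remark}
If $f$ is convex, then $m$ is log-concave. For $\Omega\subset\cB(0,R)$, the bound of \citet{bobkov} applied to $QF$, together with \eqref{eq:smoothing} below, gives $\Var_m(F)\le C(1+R^2/\eta)\cE(F)$. Theorem~\ref{thm:chi} then applies with $\alpha=\min\{M,c/R^2\}$, no matter how thin $\Omega$ is.
\end{remark}

The order in $\eta$ cannot be improved, and projection does not attain it.

\begin{proposition}\label{prop:interval}
Let $\Omega=[-1,1]$, $n=1$, $f(x)=x^2/2$ and $\eta\le c$. Then $\|\pi_\eta-\pi\|_{TV}\ge c\eta$. If proposals are projected onto $\Omega$ instead, every stationary distribution is at total variation distance at least $c\sqrt\eta$ from $\pi$.
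\end{proposition}

\section{Nonconvex Domains and the Hessian Lipschitz Condition}
We now show that more smoothness of the potential can replace convexity of the domain.

\begin{assumption}[Hessian Lipschitz]\label{ass:hess}
On the convex hull of $\Omega$, the Hessian $\nabla^2f$ is $H$-Lipschitz in operator norm.
\end{assumption}
This concerns only the average $f$, and not the individual $f_i$.

\begin{theorem}\label{thm:general}
Let $\Omega$ be any compact set of positive volume. Suppose that $\ell\ge\ell_0>0$ on $\Omega$, that $\gap(Q)\ge\alpha\eta$, and that \eqref{eq:step} holds. With all constants depending only on $\ell_0$, we have $\|\pi_\eta-\pi\|_{TV}\le Cb_\eta$, where
\[
b_\eta=\begin{cases}
dM\alpha^{-1/2}\sqrt\eta&\text{in general},\\
(dM^{3/2}+Hd^{3/2})\,\alpha^{-1/2}\,\eta&\text{under Assumption~\ref{ass:hess}}.
\end{cases}
\]
In both cases, every $\lambda$-warm start satisfies $\|\mu_K-\pi\|_{TV}\le C\lambda(e^{-c\alpha\eta K}+b_\eta)$.
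\end{theorem}

\begin{remark}
Let $\Omega$ be the closure of a fixed bounded connected Lipschitz domain. Then the hypotheses hold for all small $\eta$, with $\ell_0$ and $\alpha$ independent of $\eta$. The bound on $\ell$ follows from the interior cone condition. For the gap, \citet[Theorem~1.1]{dlm} show that on such a domain the Metropolis chain with uniform target and uniform proposals in a ball of radius $\sqrt\eta$ has spectral gap of order $\eta$. The form $\cE$ dominates a constant multiple of its Dirichlet form, and $m$ has bounded density. Under Assumption~\ref{ass:hess} we therefore get $\tilde O(\epsilon^{-1})$ steps in total variation from any bounded initial density, and hence $\tilde O(\epsilon^{-2})$ in $W_2$. This compares with $\tilde O(\epsilon^{-4})$ on $C^5$ domains in \citet{ni}, who however do not require the gradient noise to be Lipschitz.
\end{remark}

Without convexity or a Lipschitz Hessian, the square root cannot be removed.

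\begin{theorem}\label{thm:comb}
There are absolute constants $M,\alpha,\ell_0,c>0$ with the following property. For every large integer $N$ and $\eta=N^{-2}$, there are a simply connected polygon $\Omega\subset[0,1]^2$ and a smooth $f$, with $n=1$, such that Assumption~\ref{ass:smooth} holds, $\ell\ge\ell_0$, $\gap(Q)\ge\alpha\eta$, and $\pi$ has Poincar\'e constant $\alpha$, but
\[
\|\pi_\eta-\pi\|_{TV}\ge c\sqrt\eta .
\]
\end{theorem}
The polygon and the potential depend on $\eta$. Thus this is a lower bound for the worst case at fixed parameter values.

\section{Proof Outline}\label{sec:outline}
This section explains the argument and states the lemmas. Appendix~\ref{app:main} derives the theorems from them, and Appendix~\ref{app:lemmas} proves them.

\subsection{Proof Technique and Novelty}
\paragraph{Proof technique.}
Like \citet{zhang} and \citet{zou}, we compare the algorithm with a reversible chain. Their comparison uses the size of the difference between two kernels. That size is of order $\eta$ per step and leads to a bias bound of order $\sqrt\eta$. By Theorem~\ref{thm:comb}, any improvement must use more information.

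We test the stationarity equation against the solution of a Poisson equation for $Q$. This is the Aubin--Nitsche duality of finite element analysis \citep{ciarlet}, with mesh size $\sqrt\eta$. Only the antisymmetric part of the kernel difference contributes at leading order. Rejection removes the moves $x\to y$ and $y\to x$ together, so it preserves this cancellation, and the mini-batch noise drops out at leading order. What remains is the error of the trapezoidal rule for $f(y)-f(x)$.

\paragraph{Technical novelty.}
The main new step is Lemma~\ref{lem:key}, which integrates the trapezoidal error by parts with no boundary term. We split a step of $Q$ into two Gaussian half steps, as in the proximal sampler \citep{lee,kook}. On a convex set both half steps are strongly log-concave and nearly contract gradients; see \citet{klartag} for such contractions. We show that the loss in these contractions is small for a Poisson solution, which is a discrete form of the integrated Bochner inequality \citep{bgl}. The same loss controls two local quantities: how far the solution is from linear, and how far the half step is from being Gaussian in the direction of its slope. The second is in the spirit of the stability theorem of \citet{courtade}, and it replaces all regularity assumptions on the boundary.

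\subsection{Comparison with the Reference Walk}
We treat two settings together. In setting (C), $\Omega$ is a convex body and constants are absolute. In setting (N), $\ell\ge\ell_0$ on $\Omega$ and constants may depend on $\ell_0$.

Let $(X,Y)$ have the symmetric probability density
\[
s(x,y)=m(x)Q(x,y)=\sqrt{\pi(x)\pi(y)}\,\varphi_{2\eta}(y-x)/\pi(\ell).
\]
Write $Z=Y-X$, $z=y-x$ and $\Delta F=F(Y)-F(X)$, so that $\cE(F,F')=\frac12\EE[\Delta F\,\Delta F']$. The inequality $\sqrt{\pi(x)\pi(y)}\le(\pi(x)+\pi(y))/2$ gives $\pi(\ell)\le1$, and hence $m\ge\ell\pi$. Define $V$ on $\Omega^2$ by
\begin{equation}\label{eq:V}
\pi(x)p(x,y)=\pi(\ell)\,s(x,y)\big(1+V(x,y)\big).
\end{equation}
Inside expectations, functions of two variables are evaluated at $(X,Y)$ unless indicated otherwise.

\begin{lemma}\label{lem:identity}
The kernel $P$ has a unique stationary distribution. It has the form $\pi_\eta=u\pi/\pi(u)$, where $u$ is bounded and positive and $m(u)=1$. With $\ub=u-1$, every bounded $F$ satisfies
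\begin{equation}\label{eq:identity}
\cE(\ub,F)=\EE[V\,u(X)\,\Delta F].
\end{equation}
Moreover, $\chi^2(m_\eta\|m)=\|\ub\|_m^2$ and
\begin{equation}\label{eq:tv}
\|\pi_\eta-\pi\|_{TV}\le\pi(|\ub|)\le\pi(1/\ell)^{1/2}\,\|\ub\|_m .
\end{equation}
\end{lemma}

Set $\theta=\eta dM$. Condition \eqref{eq:step} gives $\theta^2\le c\alpha\eta\le c\eta M$ and $\theta\le c$. The trapezoidal error is
\[
A(x,y)=f(y)-f(x)-\tfrac12\la\nabla f(x)+\nabla f(y),y-x\ra .
\]

\begin{lemma}\label{lem:expansion}
Assume \eqref{eq:step}, in setting (C) or (N). Then $\|Z\|_6\le C\sqrt{\eta d}$, and
\begin{gather}
\EE[V^4\mid X]\le C\theta^4,\qquad \EE[V^4\mid Y]\le C\theta^4,\label{eq:Vsize}\\
\|V(X,Y)-V(Y,X)-A(X,Y)\|_2\le C\theta\sqrt{\eta M}.\label{eq:anti}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:duality}
Assume in addition that $\gap(Q)\ge\alpha\eta$. Then $\|\ub\|_m\le C\theta/\sqrt{\alpha\eta}$. Furthermore, there is a bounded $h$ with $(I-Q)h=\ub$ and $\cE(h)\le\|\ub\|_m^2/(\alpha\eta)$, and
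\begin{equation}\label{eq:duality}
\|\ub\|_m^2\le\big|\EE[A\,\Delta h]\big|+C\theta\sqrt{M/\alpha}\,\|\ub\|_m .
\end{equation}
\end{lemma}

\subsection{The Trapezoidal Error on a Convex Body}
Cauchy--Schwarz bounds $|\EE[A\Delta h]|$ by $C\eta Ld\,\cE(h)^{1/2}$. The next lemma gains a factor of order $\sqrt\eta$ when $h$ solves a Poisson equation.

\begin{lemma}\label{lem:key}
Let $\Omega$ be any convex body and let $\eta L\le1/2$. Every bounded $h$ satisfies
\[
\big|\EE[A\,\Delta h]\big|\le C\eta Ld\,\Big(\|(I-Q)h\|_m^2+\eta L\,\cE(h)\Big)^{1/2}.
\]
\end{lemma}

\subsection{Convergence of SGLD with Rejection}
It remains to remove the weight $\ell$ and to treat finite times. Although $\ell$ can be exponentially small in $d$, its reciprocal has bounded mean. This also yields a weak Poincar\'e inequality in the sense of \citet{rockner}.

\begin{lemma}\label{lem:geometry}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\pi(1/\ell)\le C$ and $\gap(Q)\ge c_0\alpha\eta$ for an absolute $c_0\in(0,1]$. Every bounded $F$ satisfies
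\[
\Var_\pi(F)\le\frac{C}{\alpha\eta}\,\cE(F)+C\,\frac{\alpha\eta dR^2}{r^2}\,\|F\|_\infty^2 .
\]
\end{lemma}

Such an inequality gives decay of variances down to a floor of order $\eta$. Used directly, it would give a total variation error of order $\sqrt\eta$. We avoid this loss by applying it to both the chain and its time reversal.

\begin{lemma}\label{lem:mixing}
Assume the hypotheses of Lemma~\ref{lem:duality}. Suppose that $\pi(1/\ell)\le C_*$ and that $\Var_\pi(F)\le C_*\cE(F)/(\alpha\eta)+\kappa\|F\|_\infty^2$ for all bounded $F$. Then, with constants also depending on $C_*$, every $\lambda$-warm start satisfies
\[
\|\mu_K-\pi\|_{TV}\le C\lambda\big(e^{-c\alpha\eta K}+\|\ub\|_m+\theta+\kappa\big).
\]
\end{lemma}

\section{Conclusion}
SGLD that discards infeasible steps has first-order bias on every convex body, with only Lipschitz gradients and a membership oracle. On nonconvex domains the same holds under a Lipschitz Hessian, and the worst-case order drops to one half without it. The orders in $\eta$ are sharp. We have not determined the optimal dependence on $d$ and $\alpha$, or whether the error floor in \eqref{eq:finite} can be made independent of $\lambda$.

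\appendix
\section{Proofs of the Main Results}\label{app:main}

\subsection{Proofs of Theorems \ref{thm:chi} and \ref{thm:main}}
Apply Lemma~\ref{lem:key} to the function $h$ of Lemma~\ref{lem:duality}. Since $\alpha\le M$ and $L\le M$,
\[
|\EE[A\Delta h]|\le C\eta Ld\,(1+L/\alpha)^{1/2}\|\ub\|_m\le C\theta\sqrt{M/\alpha}\,\|\ub\|_m .
\]
Now \eqref{eq:duality} gives $\|\ub\|_m\le C\theta\sqrt{M/\alpha}$, which is Theorem~\ref{thm:chi}.

In the setting of Theorem~\ref{thm:main}, Lemma~\ref{lem:geometry} lets us use this bound with $c_0\alpha$ in place of $\alpha$. Together with \eqref{eq:tv} and $\pi(1/\ell)\le C$, it proves \eqref{eq:bias}. Lemma~\ref{lem:mixing}, with $c_0\alpha$ in place of $\alpha$ and $\kappa=C\alpha\eta dR^2/r^2$, proves \eqref{eq:finite}. \qed

\subsection{Proofs of Corollaries \ref{cor:warm} and \ref{cor:cold}}
For Corollary~\ref{cor:warm}, take the largest $\eta$ that satisfies \eqref{eq:step} and \eqref{eq:step2} and makes the last two terms of \eqref{eq:finite} contribute at most $\epsilon/2$. Then take $K=\lceil C\log(C\lambda/\epsilon)/(\alpha\eta)\rceil$.

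For Corollary~\ref{cor:cold}, put $t=1/(d+GR)$ and $\Omega_j=\Omega\cap\cB(0,r(1+t)^j)$, and let $\pi_j$ be the restriction of $\pi$ to $\Omega_j$. Then $\Omega_0=\cB(0,r)$ and $\Omega_{J-1}=\Omega$. Since $rG\le1$, the uniform law on $\Omega_0$ is $e^2$-warm for $\pi_0$. The map $x\mapsto x/(1+t)$ sends $\Omega_{j+1}$ into $\Omega_j$ and moves points by at most $tR$. Hence
\[
\int_{\Omega_{j+1}}e^{-f}\le(1+t)^de^{tGR}\int_{\Omega_j}e^{-f}\le e\int_{\Omega_j}e^{-f},
\]
so $\pi_j$ is $e$-warm for $\pi_{j+1}$. Run the algorithm on $\Omega_0,\dots,\Omega_{J-1}$ in turn. Markov kernels contract total variation, so the final error is at most the sum of the $J$ errors. \qed

\subsection{Proof of Proposition \ref{prop:interval}}
The proposal $N((1-\eta)x,2\eta)$ is reversible for $e^{-(1-\eta/2)x^2/2}$, and rejection preserves detailed balance. Thus $\pi_\eta\propto e^{\eta x^2/4}\pi$, and $\|\pi_\eta-\pi\|_{TV}=\frac\eta8\,\pi(|x^2-\pi(x^2)|)+O(\eta^2)$.

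Let $\mu$ be stationary for the projected chain and put $D=\|\mu-\pi\|_{TV}$. Every point of $[1-\sqrt\eta,1]$ moves to $1$ when $\epsilon_k\ge\sqrt2$. Therefore
\[
D\ge\mu(\{1\})\ge c\,\mu([1-\sqrt\eta,1])\ge c\,(c\sqrt\eta-D),
\]
which gives the second claim. \qed

\subsection{Proof of Theorem \ref{thm:general}}
Lemma~\ref{lem:duality} gives $\|\ub\|_m\le CdM\sqrt{\eta/\alpha}$. Under Assumption~\ref{ass:hess}, the function $t\mapsto\la\nabla f(x+tz),z\ra$ has an $H|z|^3$-Lipschitz derivative on $[0,1]$, so $|A|\le H|z|^3/12$. By Lemmas~\ref{lem:expansion} and \ref{lem:duality},
\[
|\EE[A\Delta h]|\le\|A\|_2\sqrt{2\cE(h)}\le CH(\eta d)^{3/2}(\alpha\eta)^{-1/2}\|\ub\|_m .
\]
With \eqref{eq:duality}, this shows that $\|\ub\|_m\le Cb_\eta$ in both cases. Also $\theta\le b_\eta$, $\pi(1/\ell)\le1/\ell_0$ and $\Var_\pi(F)\le\Var_m(F)/\ell_0$. The theorem follows from \eqref{eq:tv} and from Lemma~\ref{lem:mixing} with $\kappa=0$. \qed

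\subsection{Proof of Theorem \ref{thm:comb}}
Fix a smooth $1$-periodic function $\Lambda$ with $\Lambda'=1$ on $[0,1/2]$. For $t\in(0,1/2)$, to be chosen at the end, let
\[
\Omega=\big([0,1]\times[0,t]\big)\cup\bigcup_{j=0}^{N-1}\Big[\frac jN,\frac{j+1/2}N\Big]\times[0,1],\qquad
f(x)=\eta\,\Lambda(Nx_1),\qquad f^\circ(x)=\sqrt\eta\,x_1 .
\]
This is a comb with a base of height $t$. We have $|f|\le C\eta$, $|\nabla f|\le C\sqrt\eta$ and $L\le C$. On the teeth $\nabla f=\nabla f^\circ$, so the algorithm behaves there as if the potential were $f^\circ$. Objects built from $f^\circ$ carry the superscript $\circ$. All constants below are independent of $t$ and $N$.

\emph{The hypotheses hold.} Cut $[0,1]^2$ into $N^2$ squares of side $\sqrt\eta$, and let $S_j$ be their intersections with $\Omega$. Each $S_j$ has area between $\eta/2$ and $\eta$. For both $f$ and $f^\circ$, it follows that $c\le\ell\le C$ and $m\le C$ on $\Omega$, and that $s\ge c/\eta$ on $S_j\times S_k$ for equal or adjacent squares. If $F_j$ is the Lebesgue average of $F$ on $S_j$, Jensen's inequality gives
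\[
\sum_j\int_{S_j}(F-F_j)^2+\eta\sum_{j\sim k}(F_j-F_k)^2\le C\cE(F).
\]
The $N\times N$ grid satisfies $\min_a\sum_j(F_j-a)^2\le CN^2\sum_{j\sim k}(F_j-F_k)^2$. Hence $\Var_m(F)\le CN^2\cE(F)$, so both $\gap(Q)$ and $\gap(Q^\circ)$ are at least $c\eta$.

For smooth $F$, let $a$ be its average on the base. The integral of $(F-a)^2$ over this rectangle is at most that of $|\nabla F|^2$. On a tooth,
\[
(F(x_1,x_2)-a)^2\le2\int_0^1|\partial_2F(x_1,y)|^2\dd y+\frac2t\int_0^t(F(x_1,y)-a)^2\dd y .
\]
Since $c\le\pi\le C$ on $\Omega$, integration shows that $\pi$ has Poincar\'e constant $ct$.

\emph{The law $\pi_\eta$ is close to $\pi^\circ$.} The product $\pi^\circ(x)p(x,y)$ is a constant multiple of $s^\circ(1+V^\circ)$, where
\[
1+V^\circ(x,y)=\exp\Big(-\tfrac12\la\nabla f(x)-\nabla f^\circ,z\ra-\tfrac\eta4\big(|\nabla f(x)|^2-|\nabla f^\circ|^2\big)\Big).
\]
Thus $V^\circ=0$ when $x$ lies on a tooth, and $|V^\circ|\le C(\sqrt\eta|z|+\eta^2)$ everywhere. It follows that $\EE^\circ[(V^\circ)^2\mid X]\le C\eta^2\ind(X_2\le t)$. Let $u^\circ=1+\ub^\circ$ be proportional to $\pi_\eta/\pi^\circ$, with $m^\circ(u^\circ)=1$. The derivations of \eqref{eq:identity} and \eqref{eq:tv} apply verbatim to these objects. Taking $F=\ub^\circ$ and using Cauchy--Schwarz, we obtain
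\[
c\sqrt\eta\,\|\ub^\circ\|_{m^\circ}\le\cE^\circ(\ub^\circ)^{1/2}\le C\eta\big(\sqrt t+\|\ub^\circ\|_{m^\circ}\big).
\]
For large $N$ this gives $\|\pi_\eta-\pi^\circ\|_{TV}\le C\|\ub^\circ\|_{m^\circ}\le C\sqrt{t\eta}$.

\emph{The law $\pi^\circ$ is far from $\pi$.} Since $\pi^\circ/\pi\propto\exp(-\sqrt\eta\,x_1+O(\eta))$ and $\pi\le C$,
\[
\|\pi^\circ-\pi\|_{TV}=\tfrac12\sqrt\eta\,\pi(|x_1-\pi(x_1)|)+O(\eta)\ge c\sqrt\eta .
\]
Choosing $t$ to be a small absolute constant completes the proof. \qed

\section{Proofs of the Lemmas in Section \ref{sec:outline}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:identity}}
The function $p$ is continuous and positive on the compact set $\Omega^2$, so Doeblin's condition gives a unique stationary law. Stationarity reads
\[
\Big(\int_\Omega p(y,x)\dd x\Big)\pi_\eta(\mathrm dy)=\Big(\int_\Omega p(x,y)\,\pi_\eta(\mathrm dx)\Big)\mathrm dy .
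\]
Hence $\pi_\eta$ has a density bounded above and away from zero.

Rejected steps do not change $F$. So $\pi_\eta(PF-F)=0$ and \eqref{eq:V} give $\EE[u(X)(1+V)\Delta F]=0$. Since $\EE[u(X)\Delta F]=-\cE(\ub,F)$, this is \eqref{eq:identity}. The formula for $\chi^2$ holds because $m_\eta=um$. Finally,
\[
2\|\pi_\eta-\pi\|_{TV}\le\pi(|u/\pi(u)-u|)+\pi(|\ub|)=|\pi(\ub)|+\pi(|\ub|),
\]
and $\pi(|\ub|)^2\le\pi(1/\ell)\,\pi(\ell\ub^2)\le\pi(1/\ell)\|\ub\|_m^2$. \qed

\subsection{Half Steps of the Reference Walk}\label{app:half}
The following facts are used several times. Assume that $\Omega$ is a convex body and $\eta L\le1/2$. Put
\[
\eb=\frac{\eta}{1-\eta L}\le2\eta,\qquad q=(\eta/\eb)^2=(1-\eta L)^2 .
\]
Let $a=\sqrt{\pi/\pi(\ell)}$, which vanishes outside $\Omega$, and let $b=a*\varphi_\eta$. Give $(X,W,Y)$ the density
\[
a(x)\,\varphi_\eta(x-w)\,\varphi_\eta(y-w)\,a(y).
\]
Then $(X,Y)$ has density $s$, and $W$ has density $\omega=b^2$ on $\RR^d$. Given $W=w$, the points $X$ and $Y$ are independent with law $\nu_w(y)\propto a(y)\varphi_\eta(y-w)$. Given $X=x$, the point $W$ has law $\tilde\nu_x(w)\propto b(w)\varphi_\eta(w-x)$.

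The operator $UF(w)=\nu_w(F)$ is a contraction from $L^2(m)$ to $L^2(\omega)$. Its adjoint is $U^*\tilde F(x)=\tilde\nu_x(\tilde F)$, and $Q=U^*U$. In particular $0\preceq Q\preceq I$.

We use two classical facts. First, a density $e^{-\Phi}$ on a convex set, with $\Phi$ being $\sigma^{-2}$-strongly convex, satisfies $\Var(F)\le\sigma^2\EE|\nabla F|^2$ \citep{bl}. Second, this inequality implies $\|F-\EE F\|_p\le Cp\sigma$ for $1$-Lipschitz $F$ \citep[Section~4.4]{bgl}.

The potential of $\nu_w$ is $(1/\eta-L/2)$-strongly convex, so $\Cov(\nu_w)\preceq\eta(1+\eta L)I$. The potential of $\tilde\nu_x$ has Hessian $2I/\eta-\Cov(\nu_w)/\eta^2\succeq I/\eb$ at $w$. Therefore
\begin{equation}\label{eq:localPI}
\Var_\nu(F)\le\eb\,\nu(|\nabla F|^2),\qquad \Cov(\nu)\preceq\eb I\qquad\text{for }\nu=\nu_w\text{ and }\nu=\tilde\nu_x .
\end{equation}
For bounded $F$ and $\tilde F$, differentiation under the integral gives $\nabla UF(w)=\Cov_{\nu_w}(F,y)/\eta$ and $\nabla U^*\tilde F(x)=\Cov_{\tilde\nu_x}(\tilde F,w)/\eta$. By Cauchy--Schwarz and \eqref{eq:localPI},
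\begin{equation}\label{eq:reverse}
q\eb\,|\nabla UF(w)|^2\le\Var_{\nu_w}(F),\qquad q\eb\,|\nabla U^*\tilde F(x)|^2\le\Var_{\tilde\nu_x}(\tilde F).
\end{equation}
The variances average to
\begin{equation}\label{eq:average}
\int\Var_{\nu_w}(F)\dd\omega=\cE(F),\qquad \int\Var_{\tilde\nu_x}(\tilde F)\dd m=\la\tilde F,(I-UU^*)\tilde F\ra_\omega .
\end{equation}
Taking $\tilde F=UF$ and using $0\preceq Q\preceq I$, we obtain
\begin{equation}\label{eq:smoothing}
q\eb\,m(|\nabla QF|^2)\le\la F,Q(I-Q)F\ra_m\le\cE(F),\qquad \|F-QF\|_m^2\le\cE(F).
\end{equation}

\subsection{Proof of Lemma \ref{lem:expansion}}
\emph{Length of a step.} We claim that
\begin{equation}\label{eq:expmoment}
\EE\big[e^{|Z|^2/(16\eta d)}\mid X=x\big]\le C\qquad\text{for all }x\in\Omega .
\end{equation}
Let $\mathcal J(t)=\int_\Omega e^{-t|y-x|^2/(4\eta)}\dd y$. We have
\[
|f(y)-f(x)|/2\le G|z|/2\le|z|^2/(16\eta d)+\eta dG^2 .
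\]
Hence the left side of \eqref{eq:expmoment} is at most $e^{2\theta}\mathcal J(1-\frac1{2d})/\mathcal J(1+\frac1{4d})$. In setting (C), rescaling about $x$ shows that $t^{d/2}\mathcal J(t)$ is nondecreasing, so this ratio is bounded. In setting (N), the left side is at most $\ell_0^{-1}e^{\theta}(1-\frac1{2d})^{-d/2}$. This proves the claim, and with it $\|Z\|_p\le C_p\sqrt{\eta d}$.

\emph{Size of $V$.} Let $\zeta(x)=g(x,\cI)-\nabla f(x)$. It has mean zero, has norm at most $2G$, and is $2L$-Lipschitz. Expanding the Gaussian density in \eqref{eq:V} gives $1+V=\EE_\cI e^{\xi_1+\xi_2}$, where
\[
\xi_1=-\tfrac12\la\zeta(x),z\ra,\qquad
\xi_2=\tfrac12\big(f(y)-f(x)-\la\nabla f(x),z\ra\big)-\tfrac\eta4|g(x,\cI)|^2 .
\]
With $T=M(|z|^2+\eta)$, we have $\xi_1^2\le T$ and $|\xi_2|\le T/4$, so $|\xi_1+\xi_2|\le1+T/2$. Since $\EE_\cI\xi_1=0$, Taylor's formula gives $|V|\le CTe^T$. This bound is symmetric in $x$ and $y$. Together with \eqref{eq:expmoment} and $\theta\le c$, it yields \eqref{eq:Vsize}. In the same way $\|\xi_2\|_p\le C_p\theta$ and $\|e^T\|_4\le C$. Here and below, norms also average over $\cI$.

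\emph{A better bound on $\xi_1$.} We claim that $\|\xi_1\|_p\le C_p\sqrt{\eta M}$. In setting (N), this follows from $Q(x,y)\le\ell_0^{-1}e^{G|z|/2}\varphi_{2\eta}(z)$, Cauchy--Schwarz, and the moments of a one-dimensional Gaussian. In setting (C), let $\bar y\in\Omega$ be the mean of $\nu_W$. Then
\[
|\la\zeta(X),Z\ra|\le|\la\zeta(\bar y),Y-X\ra|+2L\,|X-\bar y|\,|Z| .
\]
Given $W$ and $\cI$, the vector $\zeta(\bar y)$ is fixed, so the first term has $L^p$ norm at most $C_pG\sqrt\eta$ by \eqref{eq:localPI}. Jensen's inequality gives $\|X-\bar y\|_{2p}\le\|Z\|_{2p}$. The second term therefore has norm at most $C_p\theta\le C_p\sqrt{\eta M}$.

\emph{The antisymmetric part.} A further order in Taylor's formula gives
\[
V=\EE_\cI[\xi_2+\xi_1^2/2]+V',\qquad |V'|\le Ce^T\,\EE_\cI\big[|\xi_1|^3+|\xi_1\xi_2|+\xi_2^2\big].
\]
By H\"older's inequality, $\|V'\|_2\le C((\eta M)^{3/2}+\theta\sqrt{\eta M}+\theta^2)\le C\theta\sqrt{\eta M}$. The same holds with the arguments exchanged, because $s$ is symmetric.

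In $V(x,y)-V(y,x)$, the first part of $\xi_2$ contributes exactly $A(x,y)$. The second part contributes at most $\eta GL|z|/2$ in absolute value. The term $\xi_1^2/2$ contributes at most
\[
\tfrac18\EE_\cI\big|\la\zeta(x),z\ra^2-\la\zeta(y),z\ra^2\big|\le\tfrac14L|z|^2\,\EE_\cI\big[|\la\zeta(x),z\ra|+|\la\zeta(y),z\ra|\big].
\]
Each of the last two contributions has $L^2$ norm at most $C\theta\sqrt{\eta M}$, which proves \eqref{eq:anti}. \qed

\subsection{Proof of Lemma \ref{lem:duality}}
Since $m(\ub)=0$, the spectral gap gives $h\in L^2(m)$ with $(I-Q)h=\ub$ and $\cE(h)=\la h,\ub\ra_m\le\|\ub\|_m^2/(\alpha\eta)$. The function $h=\ub+Qh$ is bounded, because $Q(x,y)/m(y)$ is bounded. By \eqref{eq:identity},
\[
\|\ub\|_m^2=\cE(\ub,h)=\EE[V\ub(X)\Delta h]+\EE[V\Delta h].
\]
We have $\|\Delta h\|_2\le\sqrt{2/(\alpha\eta)}\,\|\ub\|_m$. By \eqref{eq:Vsize} and \eqref{eq:step}, the first term is at most $C\theta(\alpha\eta)^{-1/2}\|\ub\|_m^2\le\frac12\|\ub\|_m^2$. Using the symmetry of $s$, we get
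\[
\|\ub\|_m^2\le2\,\EE[V\Delta h]=\EE\big[(V(X,Y)-V(Y,X))\Delta h\big].
\]
The first claim follows from \eqref{eq:Vsize}, and \eqref{eq:duality} follows from \eqref{eq:anti}. \qed

\subsection{Proof of Lemma \ref{lem:key}}
We use the notation of Appendix~\ref{app:half}. Put
\[
\cN^2=\|(I-Q)h\|_m^2+\eta L\,\cE(h),\qquad F=Qh,\qquad \tilde F=UF .
\]
Both $F$ and $\tilde F$ are smooth and bounded, with bounded gradients. Let $\bar y_w$ be the mean of $\nu_w$. Applying \eqref{eq:localPI} to $|y-\bar y_w|^2$ gives
\begin{equation}\label{eq:fourth}
\nu_w(|y-\bar y_w|^4)\le5(d\eb)^2 .
\end{equation}
Since $|A|\le L|z|^2/2$, it follows that $\|A\|_2\le C\eta Ld$. As $\|h-F\|_m\le\cN$, we get $|\EE[A\,\Delta(h-F)]|\le C\eta Ld\,\cN$. It remains to prove the same bound for $\EE[A\Delta F]$.

\medskip\noindent\textbf{Step 1: the discrete Bochner inequality.}
Define
\[
E_j=\la h,Q^j(I-Q)h\ra_m,\qquad D=\eb\,m(|\nabla F|^2),\qquad \tilde D=\eb\,\omega(|\nabla\tilde F|^2).
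\]
By \eqref{eq:smoothing}, $qD\le E_1$. By \eqref{eq:reverse} and \eqref{eq:average}, $q\tilde D\le\cE(F)=E_2$. By \eqref{eq:localPI} and \eqref{eq:average}, $\tilde D\ge\la\tilde F,(I-UU^*)\tilde F\ra_\omega=E_3$. Since $0\preceq Q\preceq I$, we also have $0\le E_3\le E_2\le E_1\le\cE(h)$ and
\[
E_1-E_3=\la h,Q(I+Q)(I-Q)^2h\ra_m\le2\|(I-Q)h\|_m^2 .
\]
As $q$ and $1/q$ are within $C\eta L$ of $1$, we conclude that
\begin{equation}\label{eq:bochner}
D-q\tilde D\le E_1/q-qE_3\le C\cN^2,\qquad \tilde D-E_3\le E_1/q-E_3\le C\cN^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: local linearization.}
Fix $w$. In this step and the next, variances and covariances are taken under $\nu_w$. By \eqref{eq:localPI}, the bilinear form
\[
\mathfrak b(F_1,F_2)=\eb\,\nu_w(\la\nabla F_1,\nabla F_2\ra)-\Cov(F_1,F_2)
\]
is positive semidefinite. Define
\[
v=\frac{\Cov(F,y)}{\eb}=\frac\eta\eb\nabla\tilde F(w),\qquad l(y)=\la v,y\ra,\qquad \Theta(w)=\eb\big(\nu_w(|\nabla F|^2)-|v|^2\big).
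\]
Since $\Cov(F,l)=\eb|v|^2$ and $\mathfrak b(l,l)=\eb|v|^2-\Var(l)$,
\begin{equation}\label{eq:local}
\Var(F-l)+\mathfrak b(l,l)=\Var(F)-\eb|v|^2\le\Theta(w).
\end{equation}
Both terms on the left are nonnegative. By \eqref{eq:bochner}, $\omega(\Theta)=D-q\tilde D\le C\cN^2$.

\medskip\noindent\textbf{Step 3: the conditional trapezoidal error.}
Let
\[
f_w(y)=f(y)-\la\nu_w(\nabla f),y\ra,\qquad k_w(y)=\la y-\bar y_w,\nabla f_w(y)\ra .
\]
Then $\nu_w(\nabla f_w)=0$ and $|\nabla f_w(y)|\le L(|y-\bar y_w|+\sqrt{d\eb})$. By \eqref{eq:localPI} and \eqref{eq:fourth},
\begin{equation}\label{eq:fk}
\Var(f_w)+\mathfrak b(f_w,f_w)+\nu_w(k_w^2)\le C(\eta Ld)^2 .
\end{equation}
The function $A$ is unchanged when $f$ is replaced by $f_w$. Hence $\int A(x,y)\,\nu_w(\mathrm dx)$ equals $f_w(y)-k_w(y)/2$ plus a constant. Its $\nu_w$-mean is zero, because $A$ is antisymmetric. Therefore
\begin{align*}
\EE[A\Delta F\mid W=w]&=2\,\EE[A\,F(Y)\mid W=w]=\Cov(F,2f_w-k_w)\\
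&=\Cov(F-l,2f_w-k_w)-2\,\mathfrak b(l,f_w)-\Cov(l,k_w).
\end{align*}
The last equality uses $\nu_w(\nabla f_w)=0$. By Cauchy--Schwarz for $\Cov$ and for $\mathfrak b$, together with \eqref{eq:local} and \eqref{eq:fk}, the first two terms are at most $C\eta Ld\sqrt{\Theta(w)}$ in absolute value. Their integrals against $\omega$ are thus at most $C\eta Ld\,\cN$.

\medskip\noindent\textbf{Step 4: integration by parts.}
Define
\[
\psi(w)=\nu_w(k_w)=\nu_w\big(\la y-\bar y_w,\nabla f-\nu_w(\nabla f)\ra\big).
\]
When we differentiate in $w$, the derivative of each centering term multiplies a factor of mean zero. Hence $\nabla\psi(w)=\Cov_{\nu_w}(y,k_w)/\eta$, and the remaining term is
\[
\Cov_{\nu_w}(l,k_w)=\eta\la v,\nabla\psi\ra=q\eb\,\la\nabla\tilde F,\nabla\psi\ra .
\]
By \eqref{eq:localPI} and \eqref{eq:fk}, we have $|\psi|+\sqrt{\eb}\,|\nabla\psi|\le C\eta Ld$ everywhere. By \eqref{eq:localPI} and \eqref{eq:average}, the form
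\[
\tilde{\mathfrak b}(F_1,F_2)=\eb\,\omega(\la\nabla F_1,\nabla F_2\ra)-\la(I-UU^*)F_1,F_2\ra_\omega
\]
is positive semidefinite. It satisfies $\tilde{\mathfrak b}(\psi,\psi)\le C(\eta Ld)^2$, and $\tilde{\mathfrak b}(\tilde F,\tilde F)=\tilde D-E_3\le C\cN^2$ by \eqref{eq:bochner}. Moreover, $(I-UU^*)\tilde F=UQ(I-Q)h$ has norm at most $\cN$. Consequently
\[
\big|\eb\,\omega(\la\nabla\tilde F,\nabla\psi\ra)\big|\le|\tilde{\mathfrak b}(\tilde F,\psi)|+\|(I-UU^*)\tilde F\|_\omega\|\psi\|_\omega\le C\eta Ld\,\cN .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:geometry}}
Put $\tau=2\sqrt{\eta d}/r$ and $\Gamma=dR^2/r^2\ge1$. By \eqref{eq:step2}, $\tau d\le1/2$ and $\tau R\sqrt M\le1$. Hence
\[
(1-\tau)^d\ge\tfrac12,\qquad \tau RG\le1,\qquad \Gamma=\frac{\tau^2R^2}{4\eta}\le\frac1{\alpha\eta}.
\]
Convexity gives $(1-\tau)\Omega+\cB(0,\tau r)\subset\Omega$. By Markov's inequality, both $\varphi_\eta$ and $\varphi_{2\eta}$ give mass at least $1/2$ to $\cB(0,\tau r)$.

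\emph{The mean of $1/\ell$.} The argument is a weighted form of the comparison between the spread and the maximum diversity of a metric space \citep{willerton}. The number $S=\pi(1/\ell)$ is finite, because $\ell$ is continuous and positive on $\Omega$. Let $\phi=\sqrt\pi/\ell$ on $\Omega$, and $\phi=0$ elsewhere. By symmetry and the inequality $2/(\ell(x)\ell(y))\le\ell(x)^{-2}+\ell(y)^{-2}$,
\[
\int(\phi*\varphi_\eta)^2=\iint_{\Omega^2}\frac{\sqrt{\pi(x)\pi(y)}\,\varphi_{2\eta}(y-x)}{\ell(x)\ell(y)}\dd x\dd y\le\int_\Omega\frac{\pi(x)\ell(x)}{\ell(x)^2}\dd x=S .
\]
Let $k(w)=\sqrt{\pi((1-\tau)w)}$, so that $\int k^2\le2$. If $x\in\Omega$ and $|z|\le\tau r$, then $(1-\tau)(x+z)$ lies in $\Omega$ and is within $2\tau R$ of $x$. Hence $k*\varphi_\eta\ge c\sqrt\pi$ on $\Omega$, and
\[
S=\int\phi\sqrt\pi\le C\int\phi\,(k*\varphi_\eta)=C\int(\phi*\varphi_\eta)\,k\le C\sqrt S .
\]
Thus $S\le C$, and $\pi(\ell)\ge1/S\ge c$ by Jensen's inequality. Since $\ell\le\int e^{G|z|/2}\varphi_{2\eta}(z)\dd z\le C$, we also get $m\le C\pi$.

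\emph{Contraction toward the origin.} For $x\in\Omega$ and $0\le t\le\tau$, we claim that
\begin{equation}\label{eq:dilate}
m((1-t)x)\ge c\,m(x),\qquad m((1-\tau)x)\ge c\,\pi(x).
\end{equation}
For the first inequality, restrict the integral defining $m((1-t)x)$ to $(1-t)\Omega$ and use $s((1-t)x,(1-t)y)\ge e^{-tRG}s(x,y)$. For the second, the ball of radius $\tau r$ about $(1-\tau)x$ lies in $\Omega$. Hence $\ell((1-\tau)x)\ge c$, and we use $m\ge\ell\pi$ and $\pi((1-\tau)x)\ge c\,\pi(x)$.

\emph{The functional inequalities.} For bounded $F$, let $F^\sharp(x)=(QF)((1-\tau)x)$. Then $\|F^\sharp\|_\infty\le\|F\|_\infty$. The Poincar\'e inequality for $\pi$, followed by \eqref{eq:dilate}, a change of variables and \eqref{eq:smoothing}, gives
\[
\Var_\pi(F^\sharp)\le\frac C\alpha\,m(|\nabla QF|^2)\le\frac{C}{\alpha\eta}\,\cE(F).
\]
Next, $|QF(x)-F^\sharp(x)|^2\le\tau R^2\int_0^\tau|\nabla QF((1-t)x)|^2\dd t$. So \eqref{eq:dilate} and \eqref{eq:smoothing} give
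\[
\|F-F^\sharp\|_m^2\le2\,\cE(F)+C\tau^2R^2\,m(|\nabla QF|^2)\le C\Gamma\,\cE(F).
\]
Since $m\le C\pi$ and $\Gamma\le1/(\alpha\eta)$, these two bounds imply $\Var_m(F)\le C\cE(F)/(\alpha\eta)$. This is the gap estimate.

Finally, for $t>0$ we have $\pi\le m/t$ on $\{\ell\ge t\}$, and $\pi(\ell<t)\le St$. Therefore
\[
\|F-F^\sharp\|_\pi^2\le C\Gamma\,\cE(F)/t+4St\,\|F\|_\infty^2 .
\]
Take $t=\Gamma\alpha\eta$ and combine this with the bound on $\Var_\pi(F^\sharp)$. \qed

\subsection{Proof of Lemma \ref{lem:mixing}}
Put $\epsilon_*=\|\ub\|_m+\theta+\kappa$. Lemma~\ref{lem:duality} and \eqref{eq:step} give $\|\ub\|_m\le1$. By \eqref{eq:tv}, $\pi(|\ub|)\le C\|\ub\|_m$ and $\pi(u)\le C$. Also $\pi(\ell)\ge1/C_*$. We have no uniform lower bound on $u$, so we introduce the cutoff $\chi=\min\{2u,1\}$. It satisfies $0\le1-\chi\le|\ub|$.

\medskip\noindent\textbf{Step 1: the cutoff has small energy.}
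Since $(\Delta\chi)^2\le2\,\Delta u\,\Delta\chi$, the identity \eqref{eq:identity} gives $\cE(\chi)\le2\,\EE[Vu(X)\Delta\chi]$. If $\Delta\chi\ne0$, then $|\ub(X)|$ or $|\ub(Y)|$ exceeds $1/2$, and so $u(X)\le3(|\ub(X)|+|\ub(Y)|)$. By \eqref{eq:Vsize}, $\cE(\chi)\le C\theta\|\ub\|_m\cE(\chi)^{1/2}$. That is,
\begin{equation}\label{eq:cutoff}
\cE(\chi)\le C\theta^2\|\ub\|_m^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: decay of variances in both time directions.}
Let $P^*$ be the adjoint of $P$ in $L^2(\pi_\eta)$, which is again a Markov operator. Fix $S\in\{P,P^*\}$ and $F$ with $|F|\le1$. Define
\[
\mathcal D=\Var_{\pi_\eta}(F)-\Var_{\pi_\eta}(SF),\qquad
\Xi=\begin{cases}F(Y)-PF(X),&S=P,\\ F(X)-P^*F(Y),&S=P^*.\end{cases}
\]
By the law of total variance, $\mathcal D$ is the mean of $\Xi^2$ when $(X,Y)$ is replaced by two consecutive states of the stationary chain. Keeping only accepted moves and using \eqref{eq:V}, we get
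\[
\mathcal D\ge\frac{\pi(\ell)}{\pi(u)}\,\EE\big[u(X)(1+V)\,\Xi^2\big].
\]
For any bounded $\Phi$ and $\Psi$,
\[
\cE(\Phi)\le\la\Phi,(I-Q^2)\Phi\ra_m=\EE[(\Phi(Y)-Q\Phi(X))^2]\le\EE[(\Phi(Y)-\Psi(X))^2],
\]
and the same holds with $X$ and $Y$ exchanged. Take $\Phi=\chi F$ and $\Psi=\chi\,SF$, using the exchanged form when $S=P^*$. In both cases the difference inside the last square is at most $\chi(X)|\Xi|+|\Delta\chi|$ in absolute value.

Considering the cases $V\ge-1/2$ and $V<-1/2$ shows that $\chi(X)^2\le4u(X)(1+V)+16V^4$. With $|\Xi|\le2$, \eqref{eq:Vsize} and \eqref{eq:cutoff}, this gives
\[
\cE(\chi F)\le C\mathcal D+C\theta^2\big(\theta^2+\|\ub\|_m^2\big).
\]
Comparing $F$ with the constant $\pi(\chi F)\in[-1,1]$, we also have
\[
\Var_{\pi_\eta}(F)\le2\Var_\pi(\chi F)+2\,\pi(1-\chi)+4\|\pi_\eta-\pi\|_{TV}.
\]
Apply the assumed inequality to $\chi F$ and recall that $\theta^2\le\alpha\eta$. We obtain $\Var_{\pi_\eta}(F)\le C\mathcal D/(\alpha\eta)+C\epsilon_*$, which means that
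\[
\Var_{\pi_\eta}(SF)\le(1-c\alpha\eta)\Var_{\pi_\eta}(F)+C\alpha\eta\,\epsilon_* .
\]
Since $|SF|\le1$, this can be iterated:
\begin{equation}\label{eq:decay}
\Var_{\pi_\eta}(S^kF)\le e^{-c\alpha\eta k}+C\epsilon_*\qquad\text{for all }k\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 3: combining the two directions.}
Write $\mu_0=\chi\mu_0+(1-\chi)\mu_0$. The second part has mass at most $\lambda\pi(|\ub|)\le C\lambda\epsilon_*$. The first has a density $v_0\le2\lambda\pi(u)\le C\lambda$ with respect to $\pi_\eta$. For $|F|\le1$ and $j=\lfloor K/2\rfloor$,
\[
|\mu_K(F)-\pi_\eta(F)|\le\big|\Cov_{\pi_\eta}\big((P^*)^jv_0,\,P^{K-j}F\big)\big|+C\lambda\epsilon_*\le C\lambda\big(e^{-c\alpha\eta K}+\epsilon_*\big).
\]
The last inequality uses Cauchy--Schwarz and applies \eqref{eq:decay} to both factors. Adding $\|\pi_\eta-\pi\|_{TV}\le C\epsilon_*$ and using $\lambda\ge1$ completes the proof. \qed

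\end{document}
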